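# Compression and Mixing Costs Add: Consensus and Stochastic Optimization over Static Directed Networks with Packet Forwarding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for compressed gossip multiply a power of the network's mixing time $\tau$ by a power of the inverse compression ratio $1/\omega$. We show that on a static directed network the two costs add, provided that an agent may forward a compressed packet unchanged. Our randomized algorithm accepts any contractive compressor and uses headers of logarithmic size. Besides $\omega$, an agent knows its own outgoing links and weights, the number of agents, and bounds $D$ and $\tau$ on the diameter and mixing time. For inputs in a known box, the agents reach $\varepsilon$-consensus with high probability in $\tilde O(D+\tau+\omega^{-1}\log(1/\varepsilon))$ rounds. On the directed ring, for a worst-case compressor in high dimension, the sum $\tau+\omega^{-1}$ is optimal up to logarithmic factors, and every protocol without forwarding needs $\Omega(\tau/\omega)$ rounds. We obtain the same additive overhead for smooth strongly convex, convex, and non-convex stochastic optimization, without assuming bounded gradients.

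## I. Introduction

Consider $n$ agents, joined by one-way links, that seek

$$
f^\star:=\min_{\mathbf x\in\mathbb R^d}\Big[f(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x)\Big],\tag{1}
$$

where only agent $i$ can sample gradients of $f_i$. When $f_i(\mathbf x)=\|\mathbf x-\mathbf x_i\|^2$, the minimizer is the mean $\bar{\mathbf x}$ of the vectors $\mathbf x_i$, and (1) is average consensus.

Push-sum [1], [2] solves consensus on a directed graph with spectral gap $\delta$ in about $\delta^{-1}\log(1/\varepsilon)$ rounds, sending a full vector in each. Compression with ratio $\omega$ shortens the messages and increases the number of rounds. On undirected graphs, the factor in front of $\log(1/\varepsilon)$ has been lowered from $\omega^{-1}\delta^{-2}$ [3] to $\omega^{-1}\delta^{-1}$ [4], and recently to $\tilde O(\omega^{-1}\delta^{-1/2})$ [5]. On directed graphs, Taheri et al. [6] treated $\omega$ close to one. Toghani and Uribe [7] allowed every $\omega$, obtained $\omega^{-2}\delta^{-2}$, and conjectured $\omega^{-1}\delta^{-1}$.

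All these bounds are products. Even the conjectured one gives back in rounds whatever is saved per message, so it guarantees no reduction in total communication.

If links are two-way or the topology is known, one can avoid a product by pipelining coordinates along a spanning tree [8]. See [9] for optimization under bandwidth constraints. On an unknown directed network, however, an agent cannot ask its out-neighbors which of them is closer to the root. Kuhn and Oshman [10] showed that one-way links can make aggregation with short messages polynomially slow even at diameter two. A general compressor adds a second difficulty, because recompressing a partial sum at every hop can cost $1/\omega$ rounds per hop. *Our aim is to make the costs of mixing and compression add on every static directed network, without learning its topology.*

Our contributions are as follows.

- We sample random spanning forests on a one-way network in $\tilde O(\tau)$ rounds, using only headers. Such a forest carries each agent's vector to the endpoint of a random walk of mean length about $\tau$, yet uses only one outgoing link per agent.
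- We run push-sum on logarithmically many forests, with a forwarding rule that compresses each contribution only $O(\log n)$ times per forest. For inputs in a known box, consensus takes $\tilde O(D+\tau+\omega^{-1}\log(1/\varepsilon))$ rounds with high probability. Our bound on the number of packets per agent does not depend on $D$ or $\tau$.
- We solve (1) for three classes of smooth functions at a communication cost of $\tilde O(D+\tau+\omega^{-1})$ rounds per gradient step.
- On the directed ring, with a worst-case compressor in high dimension, we prove that the sum is necessary and that the product is necessary when forwarding is forbidden.

Several ingredients come from earlier work. Cycle popping is due to Wilson [11], and parallel versions are studied in [12]. Random forests represent resolvents in [13], [14]. Second-moment analysis of push-sum through Kronecker products appears in [15]. Repeated compression of a residual is from [16], and merging items of similar size along a tree is used for quantile summaries in [17]. To our knowledge, the one-way forest sampler and the resulting additive bound are new.

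Section II gives the model and algorithm. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

**Notation:** Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The vector $\mathbf 1$ has all entries equal to one, and $\mathbf e_i$ is a coordinate vector. For a random vector, $\|\mathbf v\|_{L^2}:=(\mathbb E\|\mathbf v\|^2)^{1/2}$. The symbol $O$ hides absolute constants, and $\tilde O$ also hides powers of the logarithmic parameter $\Lambda$ introduced below.

## II. Problem Setup, Algorithm, & Results

**⋄ Communication Network:** The graph is fixed, directed, and strongly connected, with $n\ge2$ agents and diameter at most $D$. The matrix $\mathbf W$ is column stochastic, and $\mathbf W_{ji}>0$ only if $j=i$ or there is a link from $i$ to $j$. We call $\tau\ge2$ a *mixing bound* if any two columns of

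$$
\mathbf R:=\sum_{t\ge0}q(1-q)^t\,\mathbf W^t,\qquad q:=1/\tau,\tag{2}
$$

are within total variation distance $1/2$. Agent $i$ knows its label, its column of $\mathbf W$, and the numbers $n,D,\tau,\omega$. It knows nothing else about the graph.

**⋄ Compression Operator:** As in [3], [7], the operator $Q$ uses fresh randomness at each call and satisfies

$$
\mathbb E\|Q(\mathbf v)-\mathbf v\|^2\le(1-\omega)\|\mathbf v\|^2,\qquad \omega\in(0,1].\tag{3}
$$

In each synchronous round, an agent broadcasts a short header and at most one *packet* to its out-neighbors. A packet is either the output of one call to $Q$ or an unchanged copy of a packet received earlier. A copy takes as many bits as the original. For top-$k$ sparsification we have $Q(Q(\mathbf v))=Q(\mathbf v)$, so copying is itself a call to $Q$.

**⋄ Algorithm:** Fix an integer $\Lambda\ge\log_2(4n)$. Headers have $O(\Lambda)$ bits. Set

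$$
K:=36\Lambda,\qquad h:=\lceil4\tau\Lambda\rceil,\qquad m:=\lceil7\Lambda/\omega\rceil,\qquad \lambda:=\lfloor\log_2n\rfloor+1 .
$$

Note that $\Lambda\ge3$ and $\lambda\le\Lambda-1$.

To sample a forest, each agent $i$ privately draws a stack of independent cards. A card reads "stop" with probability $q$ and points to $j$ with probability $(1-q)\mathbf W_{ji}$. The top cards may form directed cycles, including self-loops. To *pop* a cycle is to discard its cards. When no cycle remains, the top cards form a forest whose roots show "stop."

The following routine finds cycles while sending only forward along the links.

> **Sweep$(\rho)$.** Every agent creates a token of weight one. The agents then run $\lambda$ windows of $\rho$ rounds.
>
> 1. At the start of a window, each token is stamped with its holder's label.
> 2. In each round, every token moves along its holder's top card, or is discarded if that card reads "stop."
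> 3. An agent that receives a token bearing its own label becomes marked.
> 4. Tokens arriving at the same agent merge. Their weights add, and the stamp of a heaviest one survives.
>
> For $\rho$ further rounds, marks are passed along top cards. Each marked agent then discards its top card, and all marks and tokens are cleared.

> **Algorithm 1: Setup (headers only)**
>
> 1. Build forests $F_k,F_k'$ for $k=1,\dots,K$. For each forest, take fresh stacks and run Sweep$(\min\{n,\rho_s\})$ for $s=1,\dots,2h$, where $\rho_s$ is the largest power of two dividing $s$.
> 2. In each forest $F$, agent $i$ learns its children and its height $h_F(i)$, the length of the longest path ending at $i$.
> 3. Start from $y_i=1$. For $k=1,\dots,K$, move half of each agent's weight to its root in $F_k$ and half to its root in $F_k'$.
> 4. By flooding for $D$ rounds, elect an agent $o$ of largest final weight, breaking ties by label.
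> 5. Agent $o$ floods a signal for $D$ rounds. Every other agent chooses as its *feeder* an in-neighbor from which it first hears the signal.

Vectors travel as streams. The *stream* of $\mathbf v$ consists of the packets

$$
\mathbf p_s:=Q(\mathbf v-\mathbf p_1-\dots-\mathbf p_{s-1}),\qquad s=1,\dots,m,
$$

and its *value* is $\hat{\mathbf v}:=\sum_s\mathbf p_s$. Iterating (3) gives

$$
\mathbb E\|\hat{\mathbf v}-\mathbf v\|^2\le e^{-7\Lambda}\|\mathbf v\|^2\le\beta^2\|\mathbf v\|^2,\qquad \beta:=2^{-5\Lambda}.\tag{4}
$$

Within a forest, streams are combined as digits are in binary addition.

> **Collect$(F)$.** A non-root agent processes levels $\ell=0,\dots,\lambda-1$. Its *items* at level $\ell$ are the level-$\ell$ streams from its children and at most one local vector. The local vector is its input at level $0$, and its carry, if any, at later levels.
>
> - With no item, it sends nothing at this level.
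> - With exactly one item, it sends that item to its parent at level $\ell$. A child's stream is copied packet by packet. A local vector is turned into a new stream.
> - With two or more items, it sends nothing at this level. The sum of their values becomes its carry at level $\ell+1$.
>
> A root adds its input to the values of all streams from its children.

> **Algorithm 2: One pass on inputs $\mathbf x_1,\dots,\mathbf x_n$**
>
> 1. For $k=1,\dots,K$, each agent feeds half of its current vector to Collect$(F_k)$ and half to Collect$(F_k')$. Its new vector is the total that it obtains as a root, or zero if it is a root of neither forest.
> 2. Agent $o$ divides its final vector by $y_o$ and broadcasts the stream of the result. Every other agent copies these packets from its feeder.
> 3. All agents output the value $\mathbf z$ of that stream.
>
> **Option I (Average Consensus):** Write the inputs in a large base, run one pass per digit, and round $n\mathbf z$ to an integer vector.
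>
> **Option II (Stochastic Optimization):** Run one pass on the local minibatch gradients at each step of a centralized method.

**⋄ Assumptions & Highlights of the Results:** Table I compares consensus bounds. The earlier methods are simple iterations that use neither forwarding nor a setup phase.

*Table I. Rounds to reach accuracy $\varepsilon$. Logarithmic factors and the dependence on the constants $C,\kappa$ of Proposition 1 are suppressed.*

| Method | Directed | Valid $\omega$ | Rounds |
|---|---|---|---|
| Kempe et al. [1] | yes | no compression | $\delta^{-1}\log(1/\varepsilon)$ |
| Koloskova et al. [3] | no | $(0,1]$ | $\omega^{-1}\delta^{-2}\log(1/\varepsilon)$ |
| Zhang et al. [4] | no | $(0,1]$ | $\omega^{-1}\delta^{-1}\log(1/\varepsilon)$ |
| Yang et al. [5] | no | $(0,1]$ | $\omega^{-1}\delta^{-1/2}\log(1/\varepsilon)$ |
| Toghani and Uribe [7] | yes | $(0,1]$ | $\omega^{-2}\delta^{-2}\log(1/\varepsilon)$ |
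| **Theorem 2** | yes | $(0,1]$ | $\delta^{-1}+\omega^{-1}\log(1/\varepsilon)$ |

For every $\omega\ge\delta$, we therefore retain the guarantee of uncompressed push-sum up to logarithmic factors.

The optimization results use two assumptions.

**Assumption 1 (Bounded Variance).** In each round an agent can draw one independent, unbiased stochastic gradient, with variance at most $\sigma^2$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

We also fix $G$ with $G^2\ge\frac1n\sum_i\|\nabla f_i(\mathbf 0)\|^2$. This concerns only the starting point, and $G$ enters the bounds only through logarithms. The problem constants are known to the agents.

## III. Convergence Analysis

We first relate $\tau$ and $D$ to the network constants used in [7].

**Proposition 1.** *Suppose that $\|\mathbf W^t-\boldsymbol\phi\mathbf 1^\top\|\le C(1-\delta)^t$ and $[\mathbf W^t\mathbf 1]_i\ge\kappa>0$ for all $t\ge0$ and all $i$, where $\boldsymbol\phi$ is a probability vector and $C\ge1$. Then one may take*

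$$
\tau=4\big\lceil\delta^{-1}\ln(4C\sqrt n)\big\rceil,\qquad D=1+\big\lfloor\delta^{-1}\ln(Cn/\kappa)\big\rfloor .
$$

*Proof.* For $t\ge\tau/4$, each column of $\mathbf W^t$ is within $\ell_1$ distance $1/4$ of $\boldsymbol\phi$. Any two columns are then within total variation distance $1/4$. The earlier terms of (2) have total weight at most $q\tau/4=1/4$, which proves the first claim.

Letting $t\to\infty$ gives $\phi_j\ge\kappa/n$. Hence $[\mathbf W^D]_{ji}\ge\kappa/n-Ce^{-\delta D}>0$ for all $i,j$. ∎

The next two lemmas analyze the sampler. A short cycle can have a large tree feeding into it, whose tokens compete with the cycle's own. Token weights limit this interference.

**Lemma 1.** *Sweep$(\rho)$ takes $(\lambda+1)\rho$ rounds, uses headers of $O(\log n)$ bits, and pops exactly the cycles of top cards that have length at most $\rho$.*

*Proof.* An agent holds at most one token at a time. A header thus contains one destination, one stamp, and one weight, which is at most $n$.

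Within a window, a stamp follows the top cards from the agent that it names. If it returns, that agent lies on a cycle of length at most $\rho$. The last $\rho$ rounds spread the mark over that cycle and nowhere else.

Conversely, follow a token created on such a cycle through all its merges. It stays on the cycle. Whenever it loses its stamp in a merge, its weight at least doubles, which can happen at most $\lambda-1$ times. In some window it therefore keeps its stamp, and the stamp returns to its agent. ∎

For fixed stacks, define the *walk from $i$* as follows. At each visit to an agent, it reads the first card of that agent's original stack that it has not yet read, and moves or stops accordingly. Let $\nu_i$ be its number of moves and $\pi(i)$ its endpoint. Each walk reads independent cards, so

$$
\Pr(\nu_i>h)\le e^{-h/\tau},\qquad \Pr(\pi(i)=j)=\mathbf R_{ji}.\tag{5}
$$

Walks from different agents are dependent. They are used only in the analysis.

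**Lemma 2.** *The $2h$ sweeps for one forest take $O(h\log^2n)$ rounds. If $\nu_i\le h$ for all $i$, they leave a forest of depth at most $h$ in which the root of $i$ is $\pi(i)$.*

*Proof.* We have $\min\{n,\rho_s\}\le\sum 2^a$, where the sum runs over $0\le a\le\lceil\log_2n\rceil$ with $2^a\mid s$. Summing over $s\le2h$ gives at most $2h(\lceil\log_2n\rceil+1)$. Lemma 1 now yields the running time.

Fix $i$ and erase the loops of its walk in chronological order. This partitions the cards that it reads into cycles $Z_1,\dots,Z_r$ and a path $Z_{r+1}$ from $i$ to the stop card at $\pi(i)$. In each stack, the cards read form an initial segment, and their group indices increase down the stack.

We claim that throughout the algorithm each of $Z_1,\dots,Z_r$ is either wholly popped or untouched, and that $Z_{r+1}$ is untouched. This is Wilson's commutation argument [11].

Assume the claim before a cycle $Y$ is popped, and suppose that $Y$ meets one of the groups. Take the least $a$ with $Y\cap Z_a\neq\emptyset$. Then $Z_a$ is untouched. A card of $Y\cap Z_a$ points to an agent $j$ that also has a card in $Z_a$. The top card of $j$ therefore lies in some $Z_{a'}$ with $a'\le a$. It also lies in $Y$, so $a'=a$. Continuing around $Y$ gives $Y\subseteq Z_a$. Hence $a\le r$ and $Y=Z_a$, which preserves the claim.

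Once $Z_1,\dots,Z_{a-1}$ are popped, $Z_a$ is either already popped or on top. Among any $2|Z_a|$ consecutive indices $s$, one has $\min\{n,\rho_s\}\ge|Z_a|$. By induction, all $r$ cycles are popped within

$$
2\sum_{a\le r}|Z_a|\le2\nu_i\le2h
$$

sweeps. From then on $Z_{r+1}$ is on top, and it leads from $i$ to $\pi(i)$ in at most $h$ steps. This holds for every $i$. ∎

For one family of stacks, let $\mathbf A$ be the matrix whose $i$th column is $\mathbf e_{\pi(i)}$. It is column stochastic, and $\mathbb E\mathbf A=\mathbf R$ by (5). Let $\mathbf A_k,\mathbf A_k'$ be the independent copies belonging to $F_k,F_k'$, and define

$$
\mathbf B_k:=\tfrac12(\mathbf A_k+\mathbf A_k'),\qquad \mathbf M:=\mathbf B_K\cdots\mathbf B_1,\qquad \mathbf y:=\mathbf M\mathbf 1,\qquad c_i:=\mathbf M_{oi}/y_o,
$$

where $o$ maximizes $y_i$. With correct forests and no compression error, a pass returns $\sum_ic_i\mathbf x_i$.

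**Lemma 3.** *With probability at least $1-4^{-\Lambda}$,*

$$
\|\mathbf c-\mathbf 1/n\|\le\frac{2^{-\Lambda}}{2\sqrt n}.\tag{6}
$$

*Proof.* By independence,

$$
\boldsymbol\Gamma:=\mathbb E[\mathbf B_k\otimes\mathbf B_k]=\tfrac12\,\mathbf R\otimes\mathbf R+\tfrac12\,\mathbb E[\mathbf A\otimes\mathbf A].
$$

This matrix is column stochastic. Define the overlap of two probability vectors as the sum of their entrywise minima. Any two columns overlap by at least $1/2$ in $\mathbf R$, by at least $1/4$ in $\mathbf R\otimes\mathbf R$, and hence by at least $1/8$ in $\boldsymbol\Gamma$. It follows that $\boldsymbol\Gamma$ contracts the $\ell_1$ norm of every zero-sum vector by the factor $7/8$. This uses no information about the dependence within a forest.

Take $\mathbf v=\mathbf e_i-\mathbf 1/n$. The vector $\mathbf v\otimes\mathbf v$ has zero sum and $\ell_1$ norm at most $4$. Since $(7/8)^6<1/2$,

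$$
\mathbb E\|\mathbf M\mathbf v\|^2=\sum_j\big[\boldsymbol\Gamma^K(\mathbf v\otimes\mathbf v)\big]_{(j,j)}\le4(7/8)^K\le4\cdot2^{-6\Lambda}.
$$

The weights sum to $n$, so $y_o\ge1$. Summing over $i$ gives

$$
\mathbb E\|\mathbf c-\mathbf 1/n\|^2\le\mathbb E\|\mathbf M-\mathbf y\mathbf 1^\top/n\|_F^2\le4n\,2^{-6\Lambda}.
$$

By Markov's inequality, (6) fails with probability at most $16n^22^{-4\Lambda}\le4^{-\Lambda}$. ∎

Only the heaviest agent divides by its weight, so small push-sum weights never amplify an error.

**Lemma 4.** *Let $F$ have depth at most $h$, and give each agent one transmission per time slot. Then Collect$(F)$ can be scheduled so that agent $i$ sends packet $s$ of level $\ell$ in slot*

$$
h_F(i)+\ell m+s.\tag{7}
$$

*It ends within $h+\lambda m$ slots, and each input undergoes at most $\lambda$ nested conversions into a stream. If streams were exact, each root would obtain the sum of the inputs in its tree.*

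*Proof.* Associate with each item the set of agents whose inputs it represents. Items that are added represent disjoint sets, so an item at level $\ell$ represents at least $2^\ell$ agents. Since $2^\lambda>n$, no carry leaves the last level. By induction on height, the streams sent by an agent partition its subtree. This proves the last assertion.

Only local vectors are converted into streams, and a stream enters a local vector only through a carry to the next level. An input therefore undergoes at most one conversion per level.

A child has smaller height than its parent. When the parent starts level $\ell$, all lower-level streams from its children have ended, so its carry is available. All their level-$\ell$ streams have begun, so it knows how many items it has. Each packet to be copied arrives before it is due. Thus (7) is feasible. ∎

We can now state the main result.

**Theorem 1 (Additive Cost of Averaging).** *In the model of Section II, Algorithm 1 takes $O(D+\tau\Lambda^4)$ rounds and succeeds with probability at least $1-2^{-\Lambda}$. After a successful setup, for any inputs, a pass gives all agents the same vector $\mathbf z$, with*

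$$
\mathbb E\|\mathbf z-\bar{\mathbf x}\|^2\le\frac{4^{-\Lambda}}n\sum_{i=1}^n\|\mathbf x_i\|^2.\tag{8}
$$

*Each agent sends $O(\Lambda^3/\omega)$ packets per pass. Any $N$ passes whose inputs are available at the start finish in*

$$
O\big(D+\tau\Lambda^3+\omega^{-1}\Lambda^3(\Lambda+N)\big)\tag{9}
$$

*rounds.*

*Proof.* **Setup.** Call the setup successful if (6) holds and all $2Kn$ walks make at most $h$ moves. By (5), the second condition fails with probability at most

$$
72\Lambda n\,e^{-4\Lambda}\le18\Lambda\,2^{-4\Lambda}\le4^{-\Lambda}.
$$

With Lemma 3, the total failure probability is at most $2\cdot4^{-\Lambda}\le2^{-\Lambda}$.

By Lemma 2, the forests take $O(Kh\log^2n)=O(\tau\Lambda^4)$ rounds. Heights take $O(h)$ rounds per forest: each agent announces its parent, starts from zero, and repeatedly takes one plus the largest value among its children, if it has any. Weights are summed along a forest in $h$ rounds, in order of height. They are multiples of $2^{-K}$ bounded by $n$, so they fit exactly in a header. The two floods take $2D$ rounds.

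**Accuracy.** Every vector $\mathbf v$ computed in a pass arises from the inputs through nonnegative linear combinations and conversions into streams. Let $\sum_ia_i\mathbf x_i$ be what it would equal if streams were exact. If it involves at most $g$ nested conversions, then

$$
\Big\|\mathbf v-\sum_ia_i\mathbf x_i\Big\|_{L^2}\le\big((1+\beta)^g-1\big)\sum_ia_i\|\mathbf x_i\|.\tag{10}
$$

Indeed, nonnegative combinations preserve (10). By (4), one more conversion adds an error of at most $\beta\|\mathbf v\|_{L^2}\le\beta(1+\beta)^g\sum_ia_i\|\mathbf x_i\|$, which gives (10) for $g+1$.

For the output, Lemma 4 gives $a_i=c_i$ and $g=K\lambda+1\le36\Lambda^2$. Since $288\Lambda^2\le2^{4\Lambda}$ for $\Lambda\ge3$,

$$
(1+\beta)^g-1\le2g\beta\le2^{-\Lambda}/4 .
$$

Put $X:=(\frac1n\sum_i\|\mathbf x_i\|^2)^{1/2}$. By (6) and the Cauchy–Schwarz inequality,

$$
\Big\|\sum_ic_i\mathbf x_i-\bar{\mathbf x}\Big\|\le2^{-\Lambda}X/2,\qquad \sum_ic_i\|\mathbf x_i\|\le2X.
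$$

Together with (10), these give $\|\mathbf z-\bar{\mathbf x}\|_{L^2}\le2^{-\Lambda}X$, which is (8).

**Schedule.** Divide time into frames of $4K$ rounds. Assign the odd rounds of each frame to the $2K$ forests, one each, and put $P:=\lambda m$. In pass $e$ and a forest $F$ of stage $k$, agent $i$ sends packet $s$ of level $\ell$ in frame

$$
(e-1)P+(k-1)(h+P)+h_F(i)+\ell m+s .
$$

For a fixed agent and forest, distinct triples $(e,\ell,s)$ give distinct frames. By Lemma 4, each stage of a pass ends before its next stage begins. Agent $o$ thus has the result of pass $e$ by frame $(e-1)P+K(h+P)$.

The even rounds carry the final streams along the feeder links, which form a tree of depth at most $D$. Successive results are $P\ge m$ frames apart, so their streams do not overlap. The total number of rounds is at most

$$
4K\big[(N-1)P+K(h+P)\big]+2(m+D),
$$

which gives (9). Each agent sends at most $2KP+m$ packets per pass. ∎

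A pass is only approximate, but it determines an integer sum exactly. Different digits can therefore follow one another through the network without waiting for corrections.

**Theorem 2 (Consensus).** *Let $\mathbf x_i\in[0,1)^d$, $\varepsilon\in(0,1/2]$, and $\alpha\in(0,1)$. Set*

$$
b:=\Big\lceil\log_2\frac{4nd\lceil\log_2(1/\varepsilon)\rceil}{\alpha}\Big\rceil,\qquad \Lambda:=2b.
$$

*In the model of Section II, with probability at least $1-\alpha$, Option I gives all agents the same vector within $\ell_\infty$ distance $\varepsilon$ of $\bar{\mathbf x}$. Including setup, it takes*

$$
O\Big(D+\Big(\tau+\frac1\omega\Big)\Lambda^4+\frac{\Lambda^2}{\omega}\log\frac1\varepsilon\Big)
$$

*rounds. Each agent sends $O(\omega^{-1}\Lambda^2(\Lambda+\log(1/\varepsilon)))$ packets.*

*Proof.* Truncate each input to $N:=\lceil\log_2(1/\varepsilon)/b\rceil$ digits in base $2^b$. This changes each coordinate of the mean by at most $\varepsilon$. Run one pass on each digit vector.

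A digit vector has integer entries and squared norm at most $d4^b$. By (8), the mean squared distance from $n\mathbf z$ to the integer sum is at most $n^2d4^{-b}$. Rounding therefore fails with probability at most $4n^2d4^{-b}$. Over all passes, this totals at most $\alpha/4$. The setup fails with probability at most $2^{-\Lambda}\le\alpha/4$.

Otherwise, every agent recovers the truncated mean exactly. The costs follow from Theorem 1. ∎

If $Q$ is deterministic, rounding never fails after a successful setup, and $b=\lceil\log_2(4nd/\alpha)\rceil$ serves for every $\varepsilon$. After its transient, the method then converges linearly at rate $1-\Omega(\omega/\Lambda^2)$, whatever the spectral gap.

We turn to optimization. From now on, expectations are conditional on a successful setup. We write

$$
\mathcal T:=D+(\tau+\omega^{-1})\Lambda^4,
$$

so that the setup and each single pass take $O(\mathcal T)$ rounds.

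At a common point $\mathbf u$, let each agent average $S\ge1$ stochastic gradients and feed the result to a pass. After $S+O(\mathcal T)$ rounds, all agents hold the same estimate $\mathbf g=\nabla f(\mathbf u)+\boldsymbol\xi+\boldsymbol\psi$. Here $\boldsymbol\xi$ is the sampling error and $\boldsymbol\psi$ is the error of the pass. Given the past, (8) and Assumptions 1–2 yield

$$
\mathbb E\boldsymbol\xi=\mathbf 0,\qquad \mathbb E\|\boldsymbol\xi\|^2\le\frac{\sigma^2}{nS},\qquad \mathbb E\|\boldsymbol\psi\|^2\le4^{-\Lambda}\big(2G^2+2L^2\|\mathbf u\|^2+\sigma^2\big).\tag{11}
$$

For convex $f$, suppose that a minimizer $\mathbf x^\star$ lies in the ball $\mathcal B$ of radius $r$ about the origin. Put $V^2:=2G^2+2L^2r^2+\sigma^2$. Starting from $\mathbf v_0=\mathbf w_0\in\mathcal B$, all agents run the accelerated method of Lan [18]:

$$
\begin{aligned}
\mathbf u_j&=(1-\theta_j)\mathbf w_{j-1}+\theta_j\mathbf v_{j-1},\\
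\mathbf v_j&=\operatorname{Proj}_{\mathcal B}(\mathbf v_{j-1}-\eta_j\mathbf g_j),\\
\mathbf w_j&=(1-\theta_j)\mathbf w_{j-1}+\theta_j\mathbf v_j .
\end{aligned}\tag{12}
$$

Here $\theta_j=2/(j+1)$, $\eta_j=j/(4L)$, and $\mathbf g_j$ is the estimate at $\mathbf u_j$.

**Lemma 5.** *Let $f$ be convex with a minimizer in $\mathcal B$, and let Assumptions 1–2 hold. Suppose that*

$$
S\ge\frac{2J\sigma^2}{nL\varepsilon},\qquad 2^\Lambda\ge\max\Big\{4n,\ \frac{8rV}\varepsilon,\ V\sqrt{\frac{2J}{L\varepsilon}}\Big\}.\tag{13}
$$

*Then*

$$
\mathbb Ef(\mathbf w_J)-f^\star\le\frac{4L\,\mathbb E\|\mathbf w_0-\mathbf x^\star\|^2}{J^2}+\frac{3\varepsilon}4.
$$

*Proof.* Write $\Delta_j:=f(\mathbf w_j)-f^\star$, $d_j:=\|\mathbf v_j-\mathbf x^\star\|$, and $\boldsymbol\zeta_j:=\boldsymbol\xi_j+\boldsymbol\psi_j$. Smoothness and convexity give

$$
\Delta_j\le(1-\theta_j)\Delta_{j-1}+\theta_j\langle\nabla f(\mathbf u_j),\mathbf v_j-\mathbf x^\star\rangle+\frac{L\theta_j^2}2\|\mathbf v_j-\mathbf v_{j-1}\|^2 .
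$$

By the projection inequality and Young's inequality, the inner product is at most

$$
\frac{d_{j-1}^2-d_j^2}{2\eta_j}-\frac{\|\mathbf v_j-\mathbf v_{j-1}\|^2}{4\eta_j}+\eta_j\|\boldsymbol\zeta_j\|^2-\langle\boldsymbol\zeta_j,\mathbf v_{j-1}-\mathbf x^\star\rangle .
$$

Since $L\theta_j/2\le1/(4\eta_j)$, the terms in $\|\mathbf v_j-\mathbf v_{j-1}\|^2$ may be dropped. Multiplying by $j(j+1)/2$ and summing gives

$$
\frac{J(J+1)}2\Delta_J\le2Ld_0^2+\sum_{j=1}^J\Big[\frac{j^2}{4L}\|\boldsymbol\zeta_j\|^2-j\langle\boldsymbol\zeta_j,\mathbf v_{j-1}-\mathbf x^\star\rangle\Big].
$$

All iterates lie in $\mathcal B$, so (11) implies

$$
\mathbb E\Delta_J\le\frac{4L\,\mathbb Ed_0^2}{J^2}+\frac{J\sigma^2}{2LnS}+\frac{J4^{-\Lambda}V^2}{2L}+2^{1-\Lambda}rV.
$$

By (13), each of the last three terms is at most $\varepsilon/4$. ∎

In the next three theorems, $\Lambda$ is the least integer allowed by the proof. It is logarithmic in $n$, $1/\varepsilon$, and the problem constants.

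**Theorem 3 (Smooth and Strongly Convex Stochastic Optimization).** *Let Assumptions 1–2 hold, and let $f$ be $\mu$-strongly convex with $\|\mathbf x^\star\|\le r$. For $0<\varepsilon\le Lr^2/2$, the agents obtain a common point $\mathbf w$ with $\mathbb Ef(\mathbf w)-f^\star\le\varepsilon$ in*

$$
O\Big(\frac{\sigma^2}{n\mu\varepsilon}+\mathcal T\sqrt{\frac L\mu}\,\log\frac{Lr^2}\varepsilon\Big)\ \text{rounds}.
$$

*Proof.* Put $\varepsilon_s:=2^{-s}Lr^2$ and $J:=\lceil8\sqrt{L/\mu}\rceil$. The gap at the origin is at most $\varepsilon_0$. For $s=1,\dots,\lceil\log_2(Lr^2/\varepsilon)\rceil$, restart (12) from the previous output, using the least batch size $S_s$ that (13) allows for accuracy $\varepsilon_s$. Choose $\Lambda$ for the last stage.

If the expected gap before stage $s$ is at most $\varepsilon_{s-1}$, then $\mathbb E\|\mathbf w_0-\mathbf x^\star\|^2\le2\varepsilon_{s-1}/\mu$. Lemma 5 bounds the new expected gap by $\varepsilon_s/4+3\varepsilon_s/4$. Summing $J(S_s+O(\mathcal T))$ over the stages proves the claim. ∎

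**Theorem 4 (Smooth and Convex Stochastic Optimization).** *Let Assumptions 1–2 hold, and let $f$ be convex with a minimizer of norm at most $r$. For $0<\varepsilon\le Lr^2$, the agents obtain a common point $\mathbf w$ with $\mathbb Ef(\mathbf w)-f^\star\le\varepsilon$ in*

$$
O\Big(\frac{\sigma^2r^2}{n\varepsilon^2}+\mathcal T\sqrt{\frac{Lr^2}\varepsilon}\Big)\ \text{rounds}.
$$

*Proof.* Apply Lemma 5 with $\mathbf w_0=\mathbf 0$, $J=\lceil4r\sqrt{L/\varepsilon}\rceil$, and the least allowed $S$. The cost is $J(S+O(\mathcal T))$. ∎

**Theorem 5 (Smooth and Non-Convex Stochastic Optimization).** *Let Assumptions 1–2 hold, and let $f(\mathbf 0)-\inf f\le\Delta$. For $0<\varepsilon^2\le L\Delta$, the agents obtain common points $\mathbf w_0,\dots,\mathbf w_{J-1}$ with $\frac1J\sum_j\mathbb E\|\nabla f(\mathbf w_j)\|^2\le\varepsilon^2$ in*

$$
O\Big(\frac{L\Delta\sigma^2}{n\varepsilon^4}+\mathcal T\,\frac{L\Delta}{\varepsilon^2}\Big)\ \text{rounds}.
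$$

*Proof.* Run $\mathbf w_{j+1}=\mathbf w_j-\mathbf g_j/L$ from the origin, with

$$
J=\Big\lceil\frac{4L\Delta}{\varepsilon^2}\Big\rceil,\qquad S=1+\Big\lfloor\frac{32\sigma^2}{n\varepsilon^2}\Big\rfloor,\qquad 4^\Lambda\ge\max\Big\{16n^2,\ 64J^2,\ \frac{32(2G^2+\sigma^2)}{\varepsilon^2}\Big\}.
$$

Define

$$
U:=\sum_{j<J}\mathbb E\|\nabla f(\mathbf w_j)\|^2,\qquad Y:=\sum_{j<J}\mathbb E\|\mathbf g_j-\nabla f(\mathbf w_j)\|^2 .
$$

Both are finite by (11) and induction. Smoothness gives

$$
f(\mathbf w_{j+1})\le f(\mathbf w_j)-\frac{\|\nabla f(\mathbf w_j)\|^2}{2L}+\frac{\|\mathbf g_j-\nabla f(\mathbf w_j)\|^2}{2L},
$$

so $U\le2L\Delta+Y$. The update also gives $L^2\mathbb E\|\mathbf w_j\|^2\le2J(U+Y)$. Substituting in (11),

$$
Y\le\frac{2J\sigma^2}{nS}+2J4^{-\Lambda}\big(2G^2+\sigma^2+4J(U+Y)\big)\le\frac{J\varepsilon^2}8+\frac{U+Y}8 .
$$

Hence $\frac34(U+Y)\le2L\Delta+J\varepsilon^2/4\le\frac34J\varepsilon^2$. The cost is again $J(S+O(\mathcal T))$. ∎

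In all three bounds, the term containing $\sigma^2$ is that of a centralized method. The network and the compressor enter only through the sum $\mathcal T$.

## IV. Lower Bounds on the Directed Ring

Take the links $i\to i+1$ modulo $n$, and let each agent keep half of its mass. This is the topology of the consensus experiment in [7], and it has $\delta=\Theta(n^{-2})$.

The number of forward moves of the stopped walk is geometric with ratio $(1-q)/(1+q)\ge1-2q$. Every entry of $\mathbf R$ is therefore at least $(1-2q)^n/n$. For $\tau=4n$ this is at least $1/(2n)$, so $4n$ is a mixing bound. Theorem 2 then gives

$$
\tilde O\big(n+\omega^{-1}\log(1/\varepsilon)\big)
$$

rounds. The bound proved in [7] scales as $n^4\omega^{-2}\log(1/\varepsilon)$ here, and the one conjectured there as $n^2\omega^{-1}\log(1/\varepsilon)$.

For the converse, let $Q(\mathbf v)=\mathbf v$ with probability $\omega$ and $Q(\mathbf v)=\mathbf 0$ otherwise. This satisfies (3). Delaying information by random suppression is a standard device in lower bounds for compression; see [16].

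**Theorem 6 (Sum with Forwarding, Product Without).** *Use this compressor on the directed ring, with headers of $H$ bits. Suppose that $\varepsilon<1/(4n)$ and*

$$
d\ge2+\frac n\omega\Big(nH+\log_2\Big(1+\frac n\omega\Big)\Big).
$$

*Let a $T$-round protocol give agent $n$ the mean to $\ell_\infty$ accuracy $\varepsilon$, with probability at least $1/2$, for all inputs in $[0,1)^d$. Then*

$$
T\ge\max\Big\{n-1,\ \frac1{4\omega}\Big\}.
$$

*If every packet must be a fresh output of $Q$, then $T\ge(n-1)/(4\omega)$.*

*Proof.* We may assume $T\le n/\omega$. Draw $\mathbf x_1$ uniformly from $\{0,1/2\}^d$, and set all other inputs to zero. An accurate output determines $\mathbf x_1$. Before round $n-1$, the state of agent $n$ is independent of $\mathbf x_1$, so $T\ge n-1$.

Treat silence as a zero packet, with any presence flag counted in the header. Attach to each agent and round a coin that decides whether $Q$ succeeds. Fix these coins and the protocol's randomness.

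Suppose first that all of agent 1's coins fail. Then the other agents' states depend on $\mathbf x_1$ only through the headers and through agent 1's choices of packets to copy. These have at most

$$
\big(2^{nH}(T+1)\big)^T\le2^{d-2}
$$

possible values, so the output is correct with probability at most $1/4$. Some coin of agent 1 succeeds with probability at most $\omega T$. Thus $1/2\le1/4+\omega T$.

Now forbid copying. Start a marker at agent 1, and advance it by one agent whenever the coin at its current position succeeds. By induction on rounds, the states of the agents beyond the marker depend on $\mathbf x_1$ only through the headers. Unless the marker reaches agent $n$, the output is again correct with probability at most $1/4$.

The expected number of advances is at most $\omega T$. By Markov's inequality, $1/2\le1/4+\omega T/(n-1)$. ∎

For $\varepsilon=1/(5n)$, the hypotheses hold with $d$ polynomial in $n/\omega$ and with the logarithmic headers of Theorem 2. The optimal time with forwarding is then $n+1/\omega$, up to powers of $\log(n/\omega)$. Without forwarding it is $\Omega(n/\omega)$. At $\omega=1/n$, these are nearly linear and at least quadratic in $n$, respectively.

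## V. Conclusions

On a static directed network, allowing agents to forward compressed packets turns the product of the mixing and compression costs into a sum. Random forests make this possible for any contractive compressor, with local knowledge of the links and short headers. The same sum governs the communication cost of smooth stochastic optimization.

These are complexity results. We have not optimized the constants or logarithmic powers, and we report no experiments. The lower bounds concern consensus on the ring and do not establish optimality on every graph. Our method also leaves aside the rate of the particular iteration in [7]. Extending it to time-varying links, or to agents that know only their out-degree, would require further ideas.
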